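# On The Number Of Trajectories Needed By Monte Carlo Policy Iteration With Linear Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple form of approximate policy iteration fits a value function to one sample path of the current policy, averages the successive fits, and improves the policy using lookahead. Winnicki and Srikant (2023) bound its limiting loss by a multiple of the bias of the fit, and interpret that bias as a function approximation error. We show that neither better features nor a better fitting procedure can remove it. Suppose that $d$ features represent the value function exactly and that every trajectory has full rank. Then $d$ independent trajectories suffice for zero bias. With $d-1$ trajectories, every estimator is, in the worst case, as biased as a constant guess. For policy iteration, one additional trajectory can separate convergence to an optimal policy from a loss essentially half as large as the worst case of not learning at all.

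## 1 INTRODUCTION

When the state space is large, a reinforcement learning agent typically plays an episode, regresses the observed returns on the features of the visited states, and searches ahead using the fitted values. Winnicki and Srikant (2023), cited below as WS, analyze such a scheme with one trajectory per policy. Because their algorithm averages its fits, sampling variance disappears in the limit and only the bias $\delta_{app}$ remains. They bound this bias for least squares, gradient descent and TD learning, and suggest that it becomes small when the features are expressive enough.

Their theorem applies to any method of evaluation, so its reach is determined by the least bias that any method can attain. In this paper, we find exactly how many trajectories per policy are needed to make that bias vanish. One trajectory is not enough, even with two features that represent the value function exactly.

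### 1.1 Main Contributions

**An Exact Threshold.** We give a first-visit estimator that is unbiased with $d$ trajectories (Theorem 1). With $d-1$ trajectories, every estimator can be forced to have bias arbitrarily close to $1/(2(1-\alpha))$, where $\alpha$ is the discount factor (Theorem 2). This is half the range of possible values. The lower bound allows nonlinear estimators with arbitrarily large variance.

**Extensions To Other Features.** Among feature sets with an intercept, one trajectory suffices exactly for state aggregation, and generic features need all $d$ (Theorem 3). Even for polynomially conditioned regressions, $\Omega(d^{1/4})$ trajectories can be necessary to improve appreciably on a constant guess (Theorem 4).

**Consequence For Policy Iteration.** At every lookahead depth $H$ covered by WS, too few trajectories force a limiting loss of nearly $\alpha^H/(2(1-\alpha))$. One more trajectory makes the loss zero (Theorem 5).

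### 1.2 Related Works

Tsitsiklis (2002) proves convergence of tabular Monte Carlo policy iteration with uniform updates. The counterexamples of Chen (2026) and Oliviers and Vinnicombe (2026) exploit nonuniform updates of unbiased returns. The obstruction studied here arises within the evaluation of a single policy.

Singh and Sutton (1996) show that tabular first-visit returns are unbiased and that every-visit averages are biased. Grünewälder and Obermayer (2011) derive the best unbiased tabular estimator and show that estimators satisfying the Bellman equation can be forced to have bias. Sample complexity lower bounds with linear features, such as that of Wang et al. (2021), concern estimation error. They do not exclude an unbiased estimator of large variance, which is all that WS need.

The closest results come from regression in which the noise affects later regressors. Least squares is then biased (see Mikusheva and Sølvsten, 2023), and Chamberlain (2022) shows that such feedback can destroy identification in panels with vector-valued individual effects. Our single-trajectory example is an instance of the same phenomenon. To our knowledge, the number of independent trajectories that overcomes it has not been determined. Dereziński and Warmuth (2017) obtain unbiased regression from $d$ responses in a different model, where the learner samples rows of a known design.

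## 2 BACKGROUND ON POLICY ITERATION WITH FEATURES

Consider a finite MDP with discount factor $\alpha\in(0,1)$ and a fixed start state. Costs lie in $[0,1]$ and may be random, with a law determined by the current state and action. Let $J^\mu$ be the value function of policy $\mu$, let $J^*$ be the optimal value function, and let $T_\mu$ and $T$ be the Bellman operators. Fixing a policy gives a *chain*, whose value function we denote by $J$. A *trajectory* is the entire sequence of states and costs.

State $i$ has feature vector $\phi(i)\in\mathbb R^d$, and $\Phi$ is the matrix with these rows. We write $\dagger$ for an absorbing state with zero cost and zero feature. The conditioning parameter of WS is $\delta_{FV}=\max_D\|\Phi\Phi_D^+\|_\infty$. Here $D$ ranges over the possible sets of visited states, and $\Phi_D$ consists of the corresponding rows.

A **$K$-trajectory estimator** is a bounded measurable function of $K$ independent trajectories and an independent random seed. It may depend on $\Phi$, $\alpha$ and the policy. Given such an estimator $\hat\theta$ with values in $\mathbb R^d$, the algorithm is

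$$T_{\mu_{k+1}}T^{H-1}\Phi\theta_k=T^H\Phi\theta_k,\qquad \theta_{k+1}=(1-\gamma_k)\theta_k+\gamma_k\hat\theta_k, \tag{1}$$

where $\hat\theta_k$ is computed from fresh trajectories of $\mu_{k+1}$. The stepsizes satisfy $\gamma_k\in(0,1)$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

We use the following result of WS (Theorem 2 and Section 4.5), in which the number of trajectories plays no role. Suppose that $\beta:=\alpha^{H-1}+2\alpha^{H-1}/(1-\alpha)<1$, and that $\|E[\Phi\hat\theta]-J^\mu\|_\infty\le\delta_{app}$ for every $\mu$. Then, almost surely,

$$\limsup_k\|J^{\mu_k}-J^*\|_\infty\le\frac{2\alpha^{H-1}\delta_{app}}{(1-\alpha)(1-\beta)}. \tag{2}$$

**Remark:** The chains in Theorems 2–5 reach $\dagger$ in a bounded number of steps. When rollouts run to termination, our definition with $K=1$ includes the least squares and gradient descent methods of WS, as well as TD learning from a fixed initial vector. It does not include evaluation that queries the model, starts from $\theta_k$, or reweights by a known distribution of exploring starts.

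## 3 THE NUMBER OF TRAJECTORIES NEEDED FOR UNBIASED EVALUATION

**Assumption 1.**
(a) $J=\Phi\theta$ for some $\theta$.
(b) With probability one, the features visited by a trajectory span $\mathbb R^d$.

Part (a) removes approximation error. Part (b) removes lack of exploration, since exact values along any one trajectory would determine $\theta$.

Write $\mathbb R^d$ as a direct sum of subspaces, called *blocks*, such that every feature vector lies in a block. Choose the decomposition that minimizes the largest block dimension, and call that dimension $r(\Phi)$. Always $r(\Phi)\le d$, and tabular features have $r(\Phi)=1$.

**Algorithm:** We replace the first visit to a state by the first visit outside a subspace.

> **Algorithm 1: First Visit Outside The Span**
>
> **Input:** $r(\Phi)$ independent trajectories.
>
> 1. For each block $W$ and $j=1,\dots,\dim W$, let $i_j$ be the first state on trajectory $j$ whose feature lies in $W\setminus\operatorname{span}\{\phi(i_1),\dots,\phi(i_{j-1})\}$.
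> 2. Let $G_j$ be the discounted return on trajectory $j$ from that visit.
> 3. Solve the $d$ equations $\phi(i_j)^\top\hat\theta=G_j$ collected from all blocks. If a search fails, return $0$.

Let $\Lambda$ be the maximum of $\|\Phi\Phi_D^{-1}\|_\infty$ over sets $D$ of $d$ states with independent features.

**Theorem 1.** *Under Assumption 1(b), Algorithm 1 satisfies*

$$\|E[\Phi\hat\theta]-J\|_\infty\le(1+\Lambda)\min_\theta\|\Phi\theta-J\|_\infty .$$

*In particular, it is unbiased under Assumption 1. If every policy satisfies Assumption 1 and $\beta<1$, then (1) with this estimator almost surely plays only optimal policies from some iteration on.*

The number of trajectories cannot be reduced.

**Theorem 2.** *For every $\alpha\in(0,1)$, $d\ge2$ and $\epsilon\in(0,1)$, there are a feature matrix with $d$ columns and a state $i^*$ with the following property. For every real-valued $(d-1)$-trajectory estimator $X$, some chain satisfying Assumption 1 has*

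$$|E[X]-J(i^*)|>\frac{1-\epsilon}{2(1-\alpha)}. \tag{3}$$

The constant $1/(2(1-\alpha))$ is always within $1/(2(1-\alpha))$ of $J(i^*)$, so the constant in (3) is optimal. All proofs are in the Appendix.

### 3.1 Proof Idea

Three states already show the difficulty when $K=1$. A cost-free start state with feature $\frac\alpha2(1,1)$ leads to absorbing states $1$ and $2$, with features $e_1$ and $e_2$. The following chains satisfy Assumption 1 and have $\delta_{FV}=1+2/\alpha$.

| Chain | First transition | Costs at states $1,2$ | $(1-\alpha)J(1)$ |
|---|---|---|---|
| A | to $1$ | $1,1$ | $1$ |
| B | to $2$ | $0,0$ | $0$ |
| C | fair coin | $1,0$ | $1$ |

The trajectory law of C is the average of those of A and B. Hence $E_C[X]=(E_A[X]+E_B[X])/2$, and any estimator of $J(1)$ has bias at least $1/(4(1-\alpha))$ on one of the three.

To defeat more trajectories, we use a *comb*. Fix $n\ge2$ and nonzero numbers $\lambda_1,\dots,\lambda_n$ with sum one. For $\vartheta\in\mathbb R^n$, put $\vartheta_0=\lambda^\top\vartheta$.

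- The *spine* is a path $v_1,\dots,v_n$, where $v_j$ has label $j$. The start state is $v_1$.
- For $j<n$, *tooth $j$* is a path of new states leaving $v_j$, with labels $j+2,\dots,n,0$. Tooth $n-1$ has only the label $0$.
- The spine and all teeth lead to a common exit state, after which the law of the chain is fixed.

Route $j<n$ uses tooth $j$, and route $n$ is the spine. Each route visits $n$ of the $n+1$ labels. Let $p$ be the vector of route probabilities, with $p_n>0$, and put $\ell_j=p_j+\dots+p_n$. Thus $v_j$ enters its tooth with probability $p_j/\ell_j$.

Each labelled state $v$ has an independent Bernoulli cost. Its mean $c_v$ is chosen so that the Bellman equation holds when every state with label $i$ has value $\vartheta_i$. Call $\vartheta$ *valid* if all these means lie in $[0,1]$ for every $p$.

**Lemma 1.** *Let $K<n$, let $a>0$, and let $I$ be an interval. Suppose that for each $y\in I$ the vector $y\mathbf 1$ is valid, and the valid vectors in the hyperplane $\{\vartheta_0=y\}$ contain a relative ball of radius $a$. Then there is a constant $C$ such that, for every $[y_0,y_0+\rho]\subseteq I$ and every $K$-trajectory estimator $X$,*

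$$\sup|E[X]-\vartheta_0|\ge\frac{\rho}{2+C\rho}.$$

*The supremum is over $p$ and valid $\vartheta$ with $\vartheta_0\in[y_0,y_0+\rho]$.*

Theorem 2 follows by taking $\rho$ small and adding a state whose feature magnifies $\vartheta_0$ by $1/\rho$.

### 3.2 Novelty of the Proof Technique

The mean of a $K$-sample estimator is a polynomial of degree $K$ in the sampling law, an observation that goes back to Halmos (1946). The new step is a divisibility argument. If the mean is insensitive to all directions that preserve $\vartheta_0$, then each spine state forces another linear factor into one polynomial of degree $K$ built from its derivatives. When $K<n$, this makes the mean insensitive to $\vartheta_0$ itself on the chain that always follows the spine.

## 4 EXTENSIONS TO OTHER FEATURES AND TO POLICY ITERATION

### 4.1 Prescribed Feature Vectors

Let $\mathcal X\subset\mathbb R^d$ be a finite spanning set with an *intercept*, meaning that some linear functional equals one on $\mathcal X$. Let $K^*(\mathcal X)$ be the least $K\ge1$ such that every feature matrix with rows in $\mathcal X\cup\{0\}$ admits a $K$-trajectory estimator that is unbiased on all chains satisfying Assumption 1.

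**Theorem 3.** *If $\mathcal X$ contains a minimal linearly dependent set of size $n+1$, then $K^*(\mathcal X)\ge n$. Consequently:*

*(a) $K^*(\mathcal X)=1$ if and only if $\mathcal X$ is a basis, that is, the features are a state aggregation.*

*(b) $K^*(\mathcal X)=d$ whenever $\mathcal X$ contains $d+1$ vectors of which any $d$ are independent.*

For example, part (b) applies to the features $(1,x,\dots,x^{d-1})$ on any $d+1$ or more points.

### 4.2 Polynomially Conditioned Features

Theorem 2 places no limit on $\delta_{FV}$. A second construction gives the same bias with polynomial conditioning, at the price of more features and exponentially many states.

**Theorem 4.** *Fix $\alpha$. For every $K\ge1$ and $\epsilon\in(0,1)$, there is a feature matrix with $d=O(K^4/\epsilon)$ columns for which the conclusion of Theorem 2 holds for all $K$-trajectory estimators. The chains terminate in $O(d)$ steps, and their $\delta_{FV}$ is bounded by a polynomial in $K/\epsilon$.*

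### 4.3 Loss Of The Resulting Policies

A biased estimator could still rank actions correctly. The next theorem shows that this cannot be guaranteed. Its condition on $H$ is implied by $\beta<1$.

**Theorem 5.** *Let $K\ge1$, $\epsilon\in(0,1)$ and $2\alpha^H\le1-\alpha$. There is a feature matrix with $K+2$ columns and $r(\Phi)\le K+1$ with the following property. For every $K$-trajectory estimator, there are an MDP whose policies all satisfy Assumption 1 and an initial vector $\theta_0$ such that, with probability at least $1-\epsilon$, iteration (1) has*

$$\limsup_k\,(J^{\mu_k}-J^*)(o)\ge(1-\epsilon)\frac{\alpha^H}{2(1-\alpha)},$$

*where $o$ is the start state.*

**Interpretation Of The Bound:**

- With $K+1$ trajectories and $\beta<1$, Theorem 1 gives zero limiting loss on the same MDPs.
- Lookahead from the zero function, with no learning, loses at most $\alpha^H/(1-\alpha)$ on any MDP. This is the rolling horizon bound of Hernández-Lerma and Lasserre (1990). Theorem 5 is therefore tight within a factor of two.
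- Inequality (2) remains true. What fails is the reading of $\delta_{app}$ as approximation error. For least squares, $\delta_{app}$ also contains the correlation between the returns and the set of visited states.

## 5 CONCLUSION

The unbiasedness of first-visit Monte Carlo extends to $d$ linear features with $d$ trajectories per policy, and in general with no fewer. Single-trajectory policy iteration of the form (1) therefore has an error floor even with exact features. Two questions remain open: the value of $K^*(\mathcal X)$ for every $\mathcal X$, and the correct exponent of $d$, between $1/4$ and $1$, under polynomial conditioning.

## A PROOF OF THEOREM 1

The estimator is bounded because returns are bounded and there are finitely many bases of features. Fix a block $W$. Since the sum of the blocks is direct, Assumption 1(b) implies that the visited features in $W$ span $W$. Every search therefore succeeds almost surely.

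Fix $j$. Let $\mathcal G$ be generated by all trajectories other than the $j$th, together with trajectory $j$ up to its arrival at $i_j$. Given the other trajectories, this arrival is a stopping time, so $E[G_j\mid\mathcal G]=J(i_j)$. The later selections in $W$ depend on trajectory $j$ only through $i_j$. Hence all selections in $W$ are $\mathcal G$-measurable.

For a state $i$ with $\phi(i)\in W$, write $\phi(i)=\sum_jc_j\phi(i_j)$. The coefficients depend only on the selections in $W$, and $\sum_j|c_j|\le\Lambda$. Writing $J=\Phi\theta+u$ for an arbitrary $\theta$, we obtain

$$E[\phi(i)^\top\hat\theta]-J(i)=E\Big[\sum_jc_jJ(i_j)\Big]-J(i)=E\Big[\sum_jc_ju(i_j)\Big]-u(i).$$

This is at most $(1+\Lambda)\|u\|_\infty$ in absolute value. The last assertion follows from (2), as there are finitely many policies. ∎

## B PROOF OF LEMMA 1

We call a homogeneous polynomial a *form*. Conditioning on the routes gives

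$$E[X]=F(p,c)=\sum_{j_1,\dots,j_K}p_{j_1}\cdots p_{j_K}F_{j_1\dots j_K}(c).$$

Each $F_{j_1\dots j_K}$ is a polynomial of degree at most $Kn$ in the cost means on those routes. Let $f(p,\vartheta)=F(p,c(p,\vartheta))$.

At $\vartheta=y\mathbf1$, every labelled state has value $y$, so $c$ does not depend on $p$. At this $c$, each $D_v=\partial F/\partial c_v$ is a form of degree $K$ in $p$. It is divisible by $p_j$ whenever $v$ lies only on route $j$. Let $\mathcal D$ be the finite-dimensional space of all families $(D_v)$ with these two properties.

Let $v^-$ be the predecessor of $v$, and let $P(v^-,v)$ be the transition probability. For $D\in\mathcal D$ and $0\le i\le n$, define

$$h_i=\sum_{v\text{ with label }i}\big(D_v-\alpha P(v^-,v)D_{v^-}\big),$$

omitting the second term for $v_1$. These are homogeneous rational functions of degree $K$, bounded over the allowed $p$. By the chain rule,

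$$\frac{\partial f}{\partial\vartheta_i}(p,y\mathbf1)=h_i+\lambda_ih_0,\qquad 1\le i\le n. \tag{4}$$

*Step 1:* If $D\in\mathcal D$ and $h_1/\lambda_1=\dots=h_n/\lambda_n=:R$ for all $p$, then $h_0,\dots,h_n$ vanish at $p=e_n$.

*Proof of Step 1:* Put $Z_j=D_{v_j}/\ell_j$ and $Z_0=0$. The contributions to the $h_i$ are as follows.

- The state $v_i$ contributes $D_{v_i}-\alpha\ell_iZ_{i-1}=\ell_i(Z_i-\alpha Z_{i-1})$.
- The first state $v$ of tooth $j$ contributes $D_v-\alpha p_jZ_j$.
- Every later state of tooth $j$ contributes a polynomial multiple of $p_j$.

Label $0$ occurs only on teeth, so $h_0(e_n)=0$. A label $i\ge1$ occurs only at $v_i$ and on teeth $j\le i-2$. In particular $\lambda_1R=D_{v_1}$, so $R$ and $h_1,\dots,h_n$ are forms of degree $K$.

We first show that every $Z_j$ is a polynomial. Suppose that $j<n$ and that $Z_0,\dots,Z_{j-1}$ are polynomials. Then every term of $h_{j+1}$ other than $-\alpha\ell_{j+1}D_{v_j}/\ell_j$ is a polynomial, so this term is one too. Since $\ell_j$ and $\ell_{j+1}$ are coprime, $\ell_j$ divides $D_{v_j}$. Finally, $Z_n$ is a polynomial because $v_n$ lies only on route $n$ and $\ell_n=p_n$.

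Let $R_i$ be the restriction of $R$ to $p_1=\dots=p_{i-1}=0$. The list of contributions now shows that $\ell_1\mid R_1$, and that $\ell_{i+1}\mid R_i$ for $i<n$. If $\ell_i^{\,i}\mid R_i$, coprimality gives $\ell_i^{\,i}\ell_{i+1}\mid R_i$. Setting $p_i=0$ then gives $\ell_{i+1}^{\,i+1}\mid R_{i+1}$. By induction, $p_n^n\mid R_n$. As $K<n$, we conclude that $R_n=0$.

*Step 2:* There is a constant $C_0$ such that every $D\in\mathcal D$ satisfies

$$\Big|\sum_{i=0}^nh_i(e_n)\Big|\le C_0\max_{1\le i\le n}\sup_p\Big|\frac{h_i}{\lambda_i}-\frac{h_1}{\lambda_1}\Big|.$$

*Proof of Step 2:* The maximum on the right is a seminorm on $\mathcal D$. By Step 1, the linear functional on the left vanishes on its kernel. It is therefore bounded on the finite-dimensional quotient.

*Step 3:* If $\delta$ is the supremum in the lemma, then $\rho-2\delta\le C\delta\rho$.

*Proof of Step 3:* Fix $p$ and $y\in[y_0,y_0+\rho]$. On the hyperplane $\{\vartheta_0=y\}$, the function $f-y$ is a polynomial of degree at most $Kn$. It is bounded by $\delta$ on a ball of radius $a$. This ball lies within a fixed distance of $y\mathbf1$, because valid vectors lie in $[0,1/(1-\alpha)]^n$.

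By equivalence of norms on polynomials of bounded degree, the derivative of $f$ at $y\mathbf1$ in the direction $e_i/\lambda_i-e_1/\lambda_1$ is at most $C_1\delta$ in absolute value. The constant $C_1$ does not depend on $X$, $p$, $y$ or $\rho$. By (4), this derivative is $h_i/\lambda_i-h_1/\lambda_1$. Using (4) again, together with Step 2,

$$\Big|\frac{d}{dy}f(e_n,y\mathbf1)\Big|=\Big|\sum_{i=0}^nh_i(e_n)\Big|\le C_0C_1\delta.$$

Since $y\mathbf1$ is valid, $f(e_n,y\mathbf1)$ increases by at least $\rho-2\delta$ across the interval. Taking $C=C_0C_1$ proves the step and the lemma. ∎

## C PROOFS OF THEOREMS 2 AND 3

A **$(K,b)$-hard family** consists of a feature matrix, a vector $w\ne0$, and a set of chains with a common start state such that:

- each chain satisfies Assumption 1 and has $w^\top\theta\in[0,1]$;
- every $K$-trajectory estimator $X$ has $|E[X]-w^\top\theta|>b$ on one of the chains.

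Given such a family, add an isolated absorbing state $i^*$ with cost $w^\top\theta$ and feature $w/(1-\alpha)$. This preserves the trajectories and Assumption 1. Every estimator of $J(i^*)$ then has bias greater than $b/(1-\alpha)$ on some chain.

**Theorem 2.** Take the comb with $n=d$, exit state $\dagger$, $\lambda_1=-1$, and $\lambda_i=2/(d-1)$ for $i\ge2$. Give label $i\ge1$ the feature $e_i$, and give label $0$ the feature $\lambda$. Any $d$ of these vectors are independent, so Assumption 1 holds with $\theta=\vartheta$.

The vector $y\mathbf1$ is valid for $y\in[0,1]$, because its cost means are $(1-\alpha)y$ or $y$. Next, $\vartheta^*=(\frac23,\frac13,\dots,\frac13)$ satisfies $\lambda^\top\vartheta^*=0$. At $\vartheta^*$, all states with nonzero label have cost means in $[\frac{1-\alpha}3,\frac23]$. States with label $0$ always have cost mean $\vartheta_0$. Hence, for all small $y\ge0$, a ball of fixed radius around $\vartheta^*+y\mathbf1$ in the hyperplane $\{\vartheta_0=y\}$ is valid.

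Apply Lemma 1 to $[0,\rho]$ and set $w=\lambda/\rho$. For small $\rho$ we have $1/(2+C\rho)>(1-\epsilon)/2$. The family is then $(d-1,\frac{1-\epsilon}2)$-hard. ∎

**Theorem 3.** Let $a_0,\dots,a_n$ be a minimal dependent set. Then $a_0=\sum_{i\ge1}\lambda_ia_i$ with every $\lambda_i\ne0$. The intercept gives $\sum_i\lambda_i=1$, and so $n\ge2$ because the vectors are distinct.

Give label $i$ the feature $a_i$. Extend $a_1,\dots,a_n$ to a basis using $d-n$ further vectors of $\mathcal X$. From the exit, let the chain pass through one state for each further vector and then enter $\dagger$. Give these states value $1/2$, using cost $1/2$ at the last and $(1-\alpha)/2$ at the others. Assumption 1 holds for every valid $\vartheta$.

At $\vartheta=\frac12\mathbf1$, all cost means equal $(1-\alpha)/2$ or $1/2$, so this vector is interior to the valid set. Lemma 1 applies to an interval around $1/2$ and excludes unbiased estimation with $K<n$. Parts (a) and (b) follow on combining this with Theorem 1. ∎

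## D PROOF OF THEOREM 4

Put $N=\lceil40K^4/\epsilon\rceil$, $L=N+2$, $\eta=(1-\alpha)/(16L^2)$ and $a=(1-\alpha)/8$. For a *type* $s\in\{1,\dots,N\}$ and signs $\sigma_s=(\sigma_{s0},\dots,\sigma_{sN})$, define vectors in $\mathbb R^{N+1}$, with coordinates $0,\dots,N$, by

$$\psi_{s,t}=e_s+\eta\sum_{j<t}\sigma_{sj}e_j\quad(0\le t<L),\qquad\psi_{s,L}=0.$$

For $\vartheta\in[0,1]\times[\frac14,\frac34]^N$, let $m_{s,t}=(\psi_{s,t}-\alpha\psi_{s,t+1})^\top\vartheta$. This is within $2\eta L\le a$ of either $(1-\alpha)\vartheta_s$ or $\vartheta_s$. Hence $m_{s,t}\in[a,1-a]$.

A *record* is a tuple $(s,\sigma_s,g_0,\dots,g_{L-1})$ with $g_t\in\{0,1\}$. Its *history at time $t$* consists of $s$ and the signs and bits with index below $t$. An episode visits, in order:

1. a cost-free start state with feature $e'$;
2. the histories at times $t=0,\dots,L$, with cost $g_{t-1}$ and feature $\alpha\psi_{s,t}+(g_{t-1}+\alpha^{L+1-t})e''$, where $g_{-1}=0$;
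3. a state with cost $1$ and feature $e''$, followed by $\dagger$.

Here $e'$ and $e''$ are two further unit vectors, so $d=N+3$.

Let $\mathcal Q_\vartheta$ be the set of laws on records under which, for every $t<L$, the variable $g_t-m_{s,t}$ has mean zero given the history at time $t$. These constraints are linear in the law, so $\mathcal Q_\vartheta$ is convex. Each such law defines a chain. At histories of probability zero, use the sign $+1$ and a Bernoulli$(m_{s,t})$ bit.

The constraints are exactly the Bellman equations at the histories, for the weights $\vartheta$ and weight $1$ on $e''$. The weight on $e'$ is the value of the start state. Modulo $e''$, consecutive features differ by $\pm\alpha\eta e_t$ for $t=0,\dots,N$. Thus Assumption 1 holds.

Set $C=4LN/a+2KLN$ and $\rho=\epsilon/C$. Our family consists of these chains with $\vartheta_0\le\rho$. Fix an estimator $X$, and let $\delta$ be the supremum of $|E[X]-\vartheta_0|$ over the family.

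For $Q_1,\dots,Q_N\in\mathcal Q_\vartheta$, choose a uniformly random ordered $K$-tuple of *distinct* indices and draw one trajectory from each corresponding law, independently. Let $\bar F(Q_1,\dots,Q_N)$ be the resulting mean of $X$. It is affine in each argument. The first step is in the spirit of the polynomial method for the collision problem (Aaronson and Shi, 2004).

*Step 1:* $|\bar F-\vartheta_0|\le\delta':=(1+\epsilon/2)\delta$.

*Proof of Step 1:* Let $F[Q_{s_1},\dots,Q_{s_K}]$ be the mean of $X$ under the indicated independent laws, and put

$$B(x)=\sum_{s_1,\dots,s_K}x_{s_1}\cdots x_{s_K}\big(F[Q_{s_1},\dots,Q_{s_K}]-\vartheta_0\big).$$

On the simplex, $B(x)$ is the bias under $\sum_sx_sQ_s$, so its supremum norm there is at most $\delta$.

Let $A$ be any form of degree at most $K$. The derivative of $A((1-u)x+ue_s)$ at $u=0$ is $\partial_sA(x)-(\deg A)A(x)$. Markov's polynomial inequality on $[0,1]$ bounds it by $2K^2\|A\|$. Hence $\|\partial_sA\|\le3K^2\|A\|$.

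Let $B^{\rm ml}$ consist of the square-free monomials of $B$. Taylor's formula in each variable gives

$$B^{\rm ml}(\mathbf1/N)=\Big[\prod_s(1+\partial_s/N)e^{-\partial_s/N}B\Big](\mathbf1/N).$$

For $0\le\zeta\le1$, the absolute values of the terms of $(1+\zeta)e^{-\zeta}=\sum_j(1-j)(-\zeta)^j/j!$ sum to at most $1+\zeta^2$. Taking $\zeta=3K^2/N$ yields $|B^{\rm ml}(\mathbf1/N)|\le e^{9K^4/N}\delta$. On the other hand,

$$B^{\rm ml}(\mathbf1/N)=(\bar F-\vartheta_0)\prod_{j<K}(1-j/N).$$

The step follows because $e^{9K^4/N}/(1-K^2/N)\le1+\epsilon/2$.

*Step 2:* Draw all signs independently and uniformly, and define $\Theta=\Theta(\sigma)$ by

$$\psi^\top\Theta=\det(\psi,\psi_{1,L-1},\dots,\psi_{N,L-1})\quad\text{for all }\psi.$$

Then $E[\Theta]=e_0$ and $\|\Theta-e_0\|_2\le1/2$. Moreover, $b_{s,t}:=(\psi_{s,t}-\alpha\psi_{s,t+1})^\top\Theta$ satisfies $|b_{s,t}|\le4$ and

$$E\big[b_{s,t}\mid(\sigma_{s'})_{s'\ne s},(\sigma_{sj})_{j<t}\big]=0. \tag{5}$$

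*Proof of Step 2:* Multilinearity gives the mean. Together with Hadamard's inequality, it also gives $\|\Theta-e_0\|_2\le(1+\eta\sqrt L)^N-1\le1/2$. Since $\|\psi_{s,t}\|_2\le17/16$, we get $|b_{s,t}|\le4$.

Under the conditioning in (5), $\psi_{s,L-1}$ has mean $\psi_{s,t}$. The conditional mean of $\psi_{s,t}^\top\Theta$ is therefore a determinant with two equal columns, and is zero. The term with $t+1$ vanishes by the tower property, or because $\psi_{s,L}=0$.

*Step 3:* Let $Q_s^\sigma\in\mathcal Q_\vartheta$ have type $s$, signs $\sigma_s$ and independent Bernoulli$(m_{s,t})$ bits. Put $f_\sigma(\vartheta)=\bar F(Q_1^\sigma,\dots,Q_N^\sigma)$. At $\vartheta=(y,\frac12,\dots,\frac12)$ with $0\le y\le\rho$,

$$|E_\sigma[\Theta^\top\nabla f_\sigma]|\le4LN\delta'/a.$$

*Proof of Step 3:* The derivative of $Q_s^\sigma$ in the direction $\Theta$ is the signed measure

$$\dot Q_s^\sigma=Q_s^\sigma\sum_tb_{s,t}\frac{g_t-m_{s,t}}{m_{s,t}(1-m_{s,t})}.$$

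It has total mass zero and satisfies $|\dot Q_s^\sigma|\le(4L/a)Q_s^\sigma$. Fix the signs of the other types, and let $R$ and $\dot R$ be the averages of $Q_s^\sigma$ and $\dot Q_s^\sigma$ over $\sigma_s$. Then $R\pm\frac a{4L}\dot R$ are probability laws.

For a history $h$ at time $t$, independence of the bits gives

$$\int\mathbf1_h\,(g_t-m_{s,t})\,d\dot Q_s^\sigma=b_{s,t}\,Q_s^\sigma(h).$$

The factor $Q_s^\sigma(h)$ depends on $\sigma_s$ only through the signs with index below $t$. By (5), the right side averages to zero. Hence both laws $R\pm\frac a{4L}\dot R$ belong to $\mathcal Q_\vartheta$.

Let $\bar F_s$ be the linear part of $\bar F$ in argument $s$, with the other arguments set to $Q_{s'}^\sigma$. It does not depend on $\sigma_s$. Applying Step 1 to the two laws gives $|\bar F_s(\dot R)|\le4L\delta'/a$. Since $\Theta^\top\nabla f_\sigma=\sum_s\bar F_s(\dot Q_s^\sigma)$, the step follows.

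*Step 4:* With $w=e_0/\rho$, the family is $(K,\frac{1-\epsilon}2)$-hard.

*Proof of Step 4:* The polynomial $f_\sigma$ has degree at most $KL$. For $j\ge1$, Step 1 and Bernstein's inequality at the midpoint of $[\frac14,\frac34]$ give $|\partial_jf_\sigma|\le4KL\delta'$. With Steps 2 and 3, this yields $|E_\sigma[\Theta_0\partial_0f_\sigma]|\le C\delta'$.

Integrate over $y\in[0,\rho]$. Since $\Theta_0>0$ and $E[\Theta_0]=1$, Step 1 gives $\rho-2\delta'\le C\delta'\rho=\epsilon\delta'$. Therefore

$$\frac\delta\rho\ge\frac1{2(1+\epsilon/2)^2}>\frac{1-\epsilon}2.$$

It remains to add $i^*$ as in Appendix C and bound $\delta_{FV}$. Every unit vector is a combination of visited features with coefficients of $\ell_1$ norm at most $4/(\alpha\eta)$. Row $i$ of $\Phi\Phi_D^+$ is the representation of $\phi(i)$ with least Euclidean norm, and $|D|=L+4$. Hence

$$\delta_{FV}\le\frac{4\sqrt{L+4}}{\alpha\eta}\max_i\|\phi(i)\|_1.$$

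The maximum equals $1/(\rho(1-\alpha))$, so this bound is polynomial in $K/\epsilon$. ∎

## E PROOF OF THEOREM 5

Let $b=(1-\epsilon/2)/2$. Take the $(K,b)$-hard family of Appendix C, which has $K+1$ features, and call its start state $v$. Write $Y=w^\top\theta$. Choose $M$ with $\alpha^M\le\epsilon/2$, and set

$$G=\frac{\alpha^H(1-\alpha^M)}{1-\alpha}\le\frac12.$$

Add a start state $o$ whose feature is a new coordinate. It has two actions, and all other states have one. Each action leads through its own deterministic corridor and reaches $v$ at time $H+M$. For a parameter $\tau\in[-\frac12,\frac32]$, the costs before that time are:

- *Safe action:* $3/4$ at time $0$, and zero afterwards.
- *Risky action:* $3/4-G\tau$ at time $0$, then $Y$ at times $H,\dots,H+M-1$, and zero otherwise.

All costs lie in $[0,1]$. The safe corridor state at time $t$ has feature $\alpha^{H+M-t}\phi(v)$. The corresponding risky state has this feature plus $\sum_{u=\max(t,H)}^{H+M-1}\alpha^{u-t}w$. Both policies satisfy Assumption 1. The new coordinate forms its own block, so $r(\Phi)\le K+1$.

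The risky value minus the safe value is $G(Y-\tau)$. Lookahead estimates this difference by $G(w^\top\theta_k-\tau)$.

A safe trajectory is a fixed prefix followed by a trajectory of the hard chain. Hence, under the safe policy, $X=w^\top\hat\theta$ is a $K$-trajectory estimator for the hard family, and its law does not depend on $\tau$. Choose a chain with $|E[X]-Y|>b$.

Let $X_k$ be independent copies of $X$, with $X_k$ used if iteration $k$ plays safe. Put $U_0=0$ and $U_{k+1}=(1-\gamma_k)U_k+\gamma_kX_k$. This sequence is uniformly bounded, and $U_k\to E[X]$ almost surely.

*Case 1: $E[X]<Y-b$.* Set $\tau=Y-b$, so the risky action loses $Gb$. If the safe action were played from some iteration on, then almost surely $w^\top\theta_k\to E[X]<\tau$, and lookahead would select the risky action. The risky action is therefore played infinitely often almost surely, for any $\theta_0$.

*Case 2: $E[X]>Y+b$.* Set $\tau=Y+b$, so the safe action loses $Gb$. Choose $k_0$ such that, with probability at least $1-\epsilon$, we have $U_k>\tau$ for all $k\ge k_0$. As long as only the safe action has been played,

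$$w^\top\theta_k=U_k+w^\top\theta_0\prod_{j<k}(1-\gamma_j).$$

Take $w^\top\theta_0>0$ so large that the right side surely exceeds $\tau$ for all $k<k_0$. The safe action is then played forever with probability at least $1-\epsilon$.

In both cases, the limit superior of the loss is $Gb\ge(1-\epsilon)\alpha^H/(2(1-\alpha))$. ∎

For completeness, we verify the rolling horizon bound used in Section 4.3. The functions $0$ and $\bar V=\mathbf1/(1-\alpha)$ have the same lookahead policies. Since $T\bar V\le\bar V$, any such policy $\mu$ satisfies $T_\mu T^{H-1}\bar V=T^H\bar V\le T^{H-1}\bar V$. Monotonicity then gives $J^\mu\le T^H\bar V\le J^*+\frac{\alpha^H}{1-\alpha}\mathbf1$.
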